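# Model Selection and Model Averaging with Unknown Error Covariance: Exact Constants for Nested Linear Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In nested linear models, oracle model averaging (MA) can have half the risk of oracle model selection (MS), and restricting the weights to multiples of $1/N$ forfeits part of this gain. These comparisons hold for heteroscedastic and autocorrelated errors, but the oracles know the error covariance. We ask what remains when the statistician does not.

We first prove a trade-off that binds every estimator: the factor of noise inflation it can tolerate is at most its worst-case risk ratio to the MA oracle under white noise. The Mallows criterion on the grid of mesh $1/N$ attains equality, with common value $2N/(2N-1)$. We then find the exact minimax ratios to both oracles, for every $N$, when the covariance eigenvalues are only known to lie in $[c,\kappa c]$. Over all estimators these ratios are $\kappa$ and $\max(1,\kappa-1)$. Against the MA oracle, and with randomization allowed, the grid costs nothing if and only if $\kappa\ge(2N+1)/(2N-1)$. In particular, averaging has no minimax advantage over selection once $\kappa\ge3$.

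*Some key words:* Discrete weight set, minimax risk ratio, model averaging, model selection, robustness.

## 1 Introduction

Given several candidate regressions, MS reports one fit and MA reports a weighted mean of the fits. A procedure of either kind is called asymptotically optimal when it matches the best fixed choice in its own class. For MA, Hansen (2007) established this property for the Mallows criterion on a discrete weight set, and Peng et al. (2025) proved it on the simplex under mild conditions. Andrews (1991), Hansen and Racine (2012), Zhang et al. (2013) and Cheng et al. (2015) treat heteroscedastic or dependent errors, under further conditions on the design or the dependence.

The two oracles were compared directly by Peng and Yang (2022). Xu and Zhang (2022) extended the comparison to general nested designs and to every covariance with eigenvalues bounded away from zero and infinity. They showed that MA saves at most half of the MS risk, and that the saving is substantial when variable importance decays slowly. In that regime every fixed grid of weights also loses a substantial fraction. B. Cui and Yang (2026) show that one half is sharp, and G. Cui and Yang (2026) characterize the saving under independent homoscedastic errors.

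In these results a smaller weight set can only do harm. Xu and Zhang pass from oracles to feasible procedures by supposing that asymptotically optimal procedures are available. We examine what can be achieved from their covariance assumption alone, and obtain the following.

**(i)** Efficiency limits robustness, for every estimator. An estimator that always attains the MA oracle under white noise incurs a risk of the order of the largest model's dimension after an arbitrarily small change of covariance. This happens at every signal for which the oracle risk is of smaller order. Mallows' $C_p$ and each of Hansen's discrete estimators lie exactly on the resulting frontier.

**(ii)** We find in closed form the minimax risk ratio to each oracle, for MS, for every grid, for the simplex and for arbitrary estimators. The upper bounds come from finite-sample inequalities that do not involve the number or the ordering of the models. The lower bounds persist under the assumptions from which Xu and Zhang derive a substantial gain.

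The closest earlier work concerns particular criteria. Birgé and Massart (2007) showed that penalized selection breaks down below half the $C_p$ penalty. This is the case $N=1$ of our threshold, and the minimal penalty of Arlot and Bach (2009) for linear estimators suggests its value for other $N$. Arlot (2010) proved that penalties depending only on dimension are suboptimal under heteroscedasticity. Caron et al. (2021) obtained oracle inequalities for dependent Gaussian errors, without sharp constants, from a penalty based on the largest eigenvalue. That signal and correlated noise can be confused is classical (Opsomer et al., 2001). Worst-case risk ratios have been studied in other problems by Foster and George (1994), Eldar and Merhav (2005) and Peng (2025). To our knowledge, the bound over all estimators in (i) and the constants in (ii) are new.

Section 2 gives the setting and three questions. Section 3 treats efficiency and robustness, and Section 4 the minimax ratios. Section 5 contains two examples and Section 6 concludes. Proofs are in the Appendix.

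## 2 Model Setting and Questions

Let $y=\mu+\varepsilon\in\mathbb R^n$, where $\mu$ lies in the span of $p_n$ linearly independent nonstochastic predictors. Fix $0=\nu_0<\nu_1<\dots<\nu_{q_n}=p_n$, and let $P_m$ be the orthogonal projection onto the first $\nu_m$ predictors. The candidates are the models $m=1,\dots,M$, where $M=M_n\le q_n$.

Let $\mathcal W_n$ be the unit simplex in $\mathbb R^M$, and let $\mathcal W_n(N)$ consist of its points whose coordinates are multiples of $1/N$. Thus $N=1$ is MS. We put $\mathcal W_n(\infty)=\mathcal W_n$. With $P(w)=\sum_m w_mP_m$, define
$$
R_n(w)=E\|P(w)y-\mu\|^2,\qquad R^{\rm MA}=\min_{w\in\mathcal W_n}R_n(w),\qquad R^{\rm MS}=\min_{w\in\mathcal W_n(1)}R_n(w).
$$
The superscript $o$ stands for either MA or MS. We use the following conditions.

**Condition C1.** $E\varepsilon=0$, and the eigenvalues of $\Omega=\operatorname{Cov}(\varepsilon)$ lie in $[c_1,c_2]\subset(0,\infty)$.

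**Condition C2.** There are $r>2$ and $K<\infty$ such that every orthogonal projection $P$ satisfies
$$E|\varepsilon^\top P\varepsilon-\operatorname{tr}(P\Omega)|^r\le K(\operatorname{rank}P)^{r/2}.$$

**Condition C3.** $M_n\to\infty$, and the group sizes $\nu_m-\nu_{m-1}$ are uniformly bounded.

Condition C1 is the covariance assumption of Xu and Zhang (2022). Condition C3 is needed only for lower bounds.

Condition C2 holds if $\varepsilon=A\xi$ satisfies C1 and the entries of $\xi$ are independent and standardized, with bounded moments of order $2r$. Indeed, Whittle (1960) gives $E|\xi^\top H\xi-\operatorname{tr}H|^r\le C(\operatorname{tr}H^2)^{r/2}$ for symmetric $H$. Gaussian errors are therefore covered.

A *scenario* is a sequence of means and error laws that satisfies C1 and C2, with constants free of $n$, and along which $R^{\rm MA}\to\infty$. An estimator may depend on the design, on $c_1$ and $c_2$, and on auxiliary randomness. Its worst-case risk ratio is
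$$
\rho^o(\hat\mu;c_1,c_2)=\sup_{\text{scenarios}}\ \limsup_{n\to\infty}\frac{E\|\hat\mu-\mu\|^2}{R^o}.
$$

We ask three questions.

- **Q1.** Do MS and discrete weights receive anything in return for their larger risk?
- **Q2.** If only $c_1$ and $c_2$ are known, how close can an estimator come to each oracle?
- **Q3.** What does the restriction to $\mathcal W_n(N)$ then cost, and when is it free?

## 3 Comparisons of Efficiency and Robustness

### 3.1 Risk Bounds for the Mallows Criterion

For a nonrandom working variance $\lambda>0$, let $\hat\mu_{N,\lambda}=P(\hat w)y$, where $\hat w$ minimizes
$$
\|y-P(w)y\|^2+2\lambda\operatorname{tr}P(w)
$$
over $\mathcal W_n(N)$. Ties are resolved in favor of smaller models, as specified in Appendix A.3. Put
$$
\tau=\frac{\lambda}{1-1/(2N)} .
$$

**Theorem 1.** *Suppose that C1 and C2 hold and that $c_2<\tau$. Then, for every $n$, every nested design and every $\mu$,*
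$$
E\|\hat\mu_{N,\lambda}-\mu\|^2\le\rho R^o+C\sqrt{R^o} \tag{3.1}
$$
*in each of the following cases:*

1. *$N<\infty$, $o={\rm MA}$ and $\rho=\dfrac\tau\lambda\max\left\{\dfrac\lambda{c_1},\dfrac{\tau-\lambda}{\tau-c_2}\right\}$;*
2. *$N=\infty$, $o={\rm MA}$ and $\rho=\lambda/c_1$;*
3. *$N=\infty$, $o={\rm MS}$ and $\rho=\max\{1,\lambda/c_1-1\}$.*

*The constant $C$ depends only on $c_1,c_2,r,K,N$ and $\lambda$.*

### 3.2 A Trade-off for All Estimators

Fix a nominal variance $\sigma^2$. The *inefficiency* $\mathcal E(\hat\mu)$ is the worst-case ratio to $R^{\rm MA}$ over scenarios with $\varepsilon\sim N(0,\sigma^2I)$. The *tolerance* is
$$
\mathcal T(\hat\mu)=\sup\{\kappa\ge1:\rho^{\rm MA}(\hat\mu;\sigma^2,\kappa\sigma^2)<\infty\},\qquad\sup\emptyset=1 .
$$
It measures how much noise inflation $\hat\mu$ can bear while keeping the order of the oracle risk.

**Theorem 2.** *Suppose that C3 holds, and let $\hat\mu$ be any estimator with $\mathcal E=\mathcal E(\hat\mu)<\infty$. Then $\mathcal E\ge1$. Let $\kappa>\mathcal E$ and*
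$$\varepsilon\sim N\big(0,\ \sigma^2\{I+(\kappa-1)P_M\}\big).$$
*For every sequence of means with $R^{\rm MS}=o(\nu_M)$,*
$$
\liminf_{n\to\infty}\frac{E\|\hat\mu-\mu\|^2}{\sigma^2\nu_M}\ \ge\ \Big(1-\frac1\kappa\Big)\big(\sqrt{\kappa-1}-\sqrt{\mathcal E-1}\big)^2 .
$$

**Corollary 1 (Answer to Question Q1).** *Under C3, every estimator satisfies*
$$
\mathcal T(\hat\mu)\le\mathcal E(\hat\mu).
$$
*If $\lambda\ge\sigma^2$ and $\tau>\sigma^2$, both sides equal $\tau/\sigma^2$ for $\hat\mu_{N,\lambda}$. In particular, for finite $N$,*
$$
\mathcal T(\hat\mu_{N,\sigma^2})=\mathcal E(\hat\mu_{N,\sigma^2})=\frac{2N}{2N-1}.
$$

Thus $C_p$ can lose a factor of two to the MA oracle, and in return it tolerates any noise inflation below two. No estimator improves one of these numbers without worsening the other. Hansen's grids, usually regarded as a technical device, are undominated in the same sense. The corollary also shows that no estimator has a finite worst-case ratio for all $c_2$ at once.

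## 4 Minimax Comparisons for Different Weight Sets

Throughout this section C3 holds and $\kappa=c_2/c_1>1$. Let $V^o$ be the infimum of $\rho^o(\hat\mu;c_1,c_2)$ over all estimators. Let $V_N^o$ be the infimum over estimators $P(\hat w)y$ with $\hat w\in\mathcal W_n(N)$.

### 4.1 Continuous Weights

**Theorem 3 (Answer to Question Q2).** *For every sequence of nested designs,*
$$
V^{\rm MA}=V^{\rm MA}_\infty=\kappa,\qquad V^{\rm MS}=V^{\rm MS}_\infty=\max\{1,\kappa-1\}.
$$
*Both values are approached by $\hat\mu_{\infty,\lambda}$ as $\lambda\downarrow c_2$.*

No procedure is therefore asymptotically optimal for MA throughout the class. The gain from averaging can make up for ignorance of $\Omega$, in the sense that $V^{\rm MS}=1$, exactly when $\kappa\le2$. Weights in the unit hypercube, or signed weights, leave these values unchanged.

### 4.2 Discrete Weights and Selection

**Theorem 4 (Answer to Question Q3).** *Let $N<\infty$ and $S=2-1/N$. For every sequence of nested designs,*
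$$
V_N^{\rm MA}=\frac{\kappa}{1-\frac N8\{4-S(1+\kappa)\}_+^2},
\qquad
V_N^{\rm MS}=\begin{cases}1,&\kappa\le S,\\[4pt] \dfrac{\kappa-1}{1-N(2-\sqrt{S\kappa})_+^2},&\kappa>S.\end{cases}
$$
*Each value is approached by estimators satisfying a bound of the form (3.1).*

It follows that
$$
V_N^{\rm MA}=V^{\rm MA}\quad\text{if and only if}\quad\kappa\ge\frac{2N+1}{2N-1}.
$$
Theorem 6 of Xu and Zhang (2022) says that, under slow decay, every fixed grid costs the oracle a substantial fraction of its risk. In contrast, for any $\kappa>1$, a fixed grid with $N\ge(\kappa+1)/\{2(\kappa-1)\}$ leaves the minimax ratio unchanged.

For selection the formulas become
$$
V_1^{\rm MA}=\begin{cases}\dfrac{8\kappa}{6\kappa-1-\kappa^2},&\kappa<3,\\[6pt] \kappa,&\kappa\ge3,\end{cases}
\qquad
V_1^{\rm MS}=\begin{cases}\dfrac{1+\sqrt\kappa}{3-\sqrt\kappa},&\kappa<4,\\[6pt] \kappa-1,&\kappa\ge4.\end{cases}
$$
The factor two between MS and MA reappears as $\kappa\downarrow1$ and has fallen to one at $\kappa=3$. Some values follow.

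| | $\kappa\downarrow1$ | $1.5$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $V_1^{\rm MA}$ | 2 | 2.09 | 2.29 | 3 | 4 |
| $V_2^{\rm MA}$ | 1.33 | 1.52 | 2 | 3 | 4 |
| $V^{\rm MA}$ | 1 | 1.5 | 2 | 3 | 4 |
| $V_1^{\rm MS}$ | 1 | 1.25 | 1.52 | 2.15 | 3 |
| $V_2^{\rm MS}$ | 1 | 1 | 1.17 | 2 | 3 |
| $V^{\rm MS}$ | 1 | 1 | 1 | 2 | 3 |

**Remark 1.** The estimators constructed for Theorem 4 use one auxiliary uniform variable. For $N=1$ they report the least squares fit of a single model. We do not determine the values for nonrandomized rules with finite $N$. For those rules Theorem 4 gives a lower bound and Theorem 1 an upper bound.

The lower bounds do not depend on badly ordered predictors. Recall the grouped variable importance of Xu and Zhang,
$$
\theta_{n,m}=\frac{\mu^\top(P_m-P_{m-1})\mu}{n\operatorname{tr}\{(P_m-P_{m-1})\Omega\}}.
$$

**Proposition 1.** *Theorems 3 and 4 remain true if the scenarios are restricted in either of the following ways.*

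1. *The errors are Gaussian.*
2. *The sequence $\theta_{n,m}$ is non-increasing in $m$, $\theta_{n,m}\asymp m^{-2\alpha}$ uniformly, and Assumptions 1–6 and Conditions M2 and A1 of Xu and Zhang (2022) hold. Here $\alpha>1/2$ is any number with $n^{1/(2\alpha)}<M_n$ for large $n$.*

## 5 Two Examples

**Example 5.1 (Autoregressive errors).** Let the $j$th predictor have squared norm $n$ and entries proportional to $\cos\{\pi(j-1)(i-1/2)/n\}$. Take $\nu_m=m$ and coefficients $\beta_j=j^{-\alpha}$ with $\alpha>1/2$. Suppose that $n^{1/(2\alpha)}=o(M_n)$ and $M_n=o(n)$. Let the errors be Gaussian with $\Omega_{ij}=\sigma^2\phi^{|i-j|}$, where $0<\phi<1$.

Both oracle risks have order $n^{1/(2\alpha)}$. If the Mallows criterion uses the correct marginal variance, then
$$
E\|\hat\mu_{N,\sigma^2}-\mu\|^2\ \begin{cases}=O(n^{1/(2\alpha)}),&\phi<1/(4N-1),\\ \ge cM_n\ \text{for some }c>0\text{ and large }n,&\phi>1/(4N-1).\end{cases}
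$$
So $C_p$ keeps the oracle rate for all $\phi<1/3$, whereas Mallows averaging over the simplex loses it for every $\phi>0$. The derivation is in Appendix A.7.

**Example 5.2 (Stationary errors).** Let the first group be the intercept. Let group $m\ge2$ consist of the sine and cosine at frequency $2\pi(m-1)/n$. Every $P_m$ is then circulant.

The covariances in Theorem 2 and Appendix A.5 are linear combinations of $I$ and the $P_m$, so they are circulant too. Hence Theorems 3 and 4 hold even if the errors are known to be Gaussian and stationary, with an autocorrelation that may vary with $n$.

## 6 Conclusion

The worst-case risk that selection or a coarse grid gives up under white noise corresponds exactly to the noise inflation that the Mallows criterion can then withstand. When only eigenvalue bounds are known, the minimax advantage of averaging against the MA oracle ends at condition number three.

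These are worst-case statements. They do not say that selection matches averaging at each signal, nor do they conflict with optimality results that use further structure in $\Omega$. Exact constants for such structured classes, and for nonrandomized selection, remain open.

## Appendix

### A.1 Notation and a Maximal Inequality

By rescaling, assume $c_1=1$ and $c_2=\kappa$. Put $\Pi_m=P_m-P_{m-1}$ and
$$
d_m=\operatorname{tr}\Pi_m,\qquad b_m=\|\Pi_m\mu\|^2,\qquad v_m=\operatorname{tr}(\Pi_m\Omega)\in[d_m,\kappa d_m],
$$
$$
x_m=\mu^\top\Pi_m\varepsilon,\qquad f_m=\|\Pi_m\varepsilon\|^2-v_m,\qquad Y_m=\|\Pi_my\|^2=b_m+v_m+2x_m+f_m .
$$
Also let $b_0=\|(I-P_M)\mu\|^2$, $D_m=\nu_m-\nu_1$ and $B_m=\sum_{j=m+1}^Mb_j$. Unmarked sums over $m$ run over $2\le m\le M$.

A weight vector corresponds to the non-decreasing sequence $a_m=\sum_{j<m}w_j\in[0,1]$, with $a_1=0$. It lies in $\mathcal W_n(N)$ exactly when all $a_m$ are multiples of $h=1/N$. By orthogonality,
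$$
R_n(w)=v_1+b_0+\sum\{a_m^2b_m+(1-a_m)^2v_m\}, \tag{A.1}
$$
$$
\|P(w)y-\mu\|^2=v_1+f_1+b_0+\sum\{a_m^2Y_m+(1-2a_m)(v_m+f_m)-2a_mx_m\}. \tag{A.2}
$$
By (A.1), the last model $l$ with $a_l\le1/2$ has risk at most $4R_n(w)$. Hence
$$R^{\rm MS}\le4R^{\rm MA}. \tag{A.3}$$

Define $\omega^{\rm MA}(u)=u(1-u)$ and $\omega^{\rm MS}(u)=\min(u,1-u)$. For $0<v\le s$,
$$
s\,\omega^o(v/s)=\min_a\{a^2s+(1-2a)v\}, \tag{A.4}
$$
where $a$ ranges over $[0,1]$ for MA and over $\{0,1\}$ for MS.

**Lemma A.1.** *Under C1 and C2, for $\delta>0$ the variable*
$$
Z=\max_{1\le m\le M}\Big(\Big|\sum_{j=2}^mf_j\Big|-\delta D_m\Big)+\max_{1\le m\le M}\Big(\Big|\sum_{j=m+1}^Mx_j\Big|-\delta B_m\Big)
$$
*satisfies $EZ\le C/\delta$, where $C$ depends only on $\kappa,r,K$. Both maxima are nonnegative.*

*Proof.* We use Theorem 1 of Móricz (1976) in the following form. Let $X_0=0$, $0=T_0\le T_1\le\cdots$ and $r>2$. If $E|X_j-X_i|^r\le K'(T_j-T_i)^{r/2}$ for all $i<j$, then $E\max_{j\le l}|X_j|^r\le C_rK'T_l^{r/2}$.

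By C2, the first process meets this hypothesis with times $D_m$. Applied to rank-one projections, C2 also gives $E|a^\top\varepsilon|^r\le C\|a\|^r$. So the second process, read backwards, meets it with times $B_m$.

In either maximum, the indices with $T_j\le\delta^{-2}$ contribute at most $C/\delta$ in expectation. Since $(x-c)_+\le x^rc^{1-r}$, those with $2^{i-1}<\delta^2T_j\le2^i$ contribute at most $C2^{i(1-r/2)}/\delta$. Summing over $i\ge1$ gives the bound. The empty sums give nonnegativity. ∎

### A.2 Reduction to a Scalar Inequality

Let $s_2\ge\dots\ge s_M\ge0$ be the successive slopes of the least concave majorant of the points $(D_m,\sum_{j=2}^mY_j)$, $1\le m\le M$. This pooling device is standard; see Beran and Dümbgen (1998) and, for MA, Peng (2024) and G. Cui and Yang (2026). It satisfies
$$
\sum_{j=2}^mY_j\le\sum_{j=2}^ms_jd_j,\quad\text{with equality if }m=M\text{ or }s_m>s_{m+1}. \tag{A.5}
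$$

A non-increasing function $\psi:[0,\infty)\to[0,1]$ defines an estimator with weights in $\mathcal W_n(N)$. For $N=\infty$, use the sequence $\psi(s_m)$. For finite $N$, use $h\lfloor N\psi(s_m)+U\rfloor$, where $U$ is uniform on $[0,1)$ and independent of $y$.

The rounded version of $a$ has mean $a$ and second moment $Q(a)$, where $Q$ is the piecewise linear interpolant of $a^2$ on the grid. For $N=\infty$ put $Q(a)=a^2$.

**Lemma A.2.** *Suppose that C1 and C2 hold, that $\psi=1$ on $[0,\tau]$ for some $\tau>\kappa$, and that $s\psi(s)\le A$ for all $s$. Let $\rho\ge1$ satisfy*
$$
Q\{\psi(s)\}s+\{1-2\psi(s)\}v\le\rho\,s\,\omega^o(v/s)\qquad(s\ge\tau,\ 1\le v\le\kappa). \tag{A.6}
$$
*Then the estimator has risk at most $\rho R^o+C\sqrt{R^o}$, where $C$ depends only on $\kappa,r,K,\tau,A,\rho$.*

*Proof.* Write $R=R^o$ and $a_m=\psi(s_m)$, and let $(a_m^*)$ represent the oracle. Let $\hat m$ be the last index with $s_m>\tau$, or $1$ if there is none. Write $\sum_-$ and $\sum_+$ for sums over $2\le m\le\hat m$ and $\hat m<m\le M$. Fix $0<\delta\le\delta_0=\min\{1/4,(\tau-\kappa)/2\}$ and put
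$$\Lambda=\delta(D_{\hat m}+B_{\hat m}+R)+Z.$$

Let $(t_m)$ be a possibly random sequence in $[0,1]$. Summation by parts gives $|\sum t_mf_m|\le\delta\sum t_md_m+Z$ if it is non-increasing, and $|\sum t_mx_m|\le\delta\sum t_mb_m+Z$ if it is non-decreasing. Extending sequences by zeros or ones and taking differences, we obtain
$$
\begin{aligned}
&\textstyle|\sum_-t_mf_m|\le2\Lambda,\quad|\sum_+t_mx_m|\le2\Lambda&&(t\text{ monotone}),\\
&\textstyle|\sum_-t_mx_m|\le\delta\sum_-t_mb_m+2\Lambda&&(t\text{ non-decreasing}),\\
&\textstyle|\sum_+t_mf_m|\le\delta\sum_+t_md_m+2\Lambda&&(t\text{ non-increasing}).
\end{aligned} \tag{A.7}
$$

*Step 1: the size of $\Lambda$.* By (A.5), $\hat m$ minimizes $\sum_{j=m+1}^MY_j+\tau D_m$. Equivalently, it minimizes
$$
W_m=B_m+2\sum_{j=m+1}^Mx_j-\sum_{j=2}^m(v_j+f_j)+\tau D_m .
$$
By (A.3), the best single model $l$ has $D_l+B_l\le4R$. Since $v_j+f_j\ge0$,
$$
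(1-2\delta)B_{\hat m}+(\tau-\kappa-\delta)D_{\hat m}-3Z\le W_{\hat m}\le W_l\le(1+2\delta)B_l+\tau D_l+2Z .
$$
Hence $D_{\hat m}+B_{\hat m}\le C(R+Z)$, and Lemma A.1 gives $E\Lambda\le C(\delta R+1/\delta)$.

*Step 2: the groups $m\le\hat m$.* After averaging over $U$, their contribution to (A.2) is
$$
L_-=\textstyle\sum_-\{Q(a_m)Y_m+(1-2a_m)v_m\}+\sum_-(1-2a_m)f_m-2\sum_-a_mx_m .
$$
Both $a_m$ and the indicator of $m\le\hat m$ are functions of $s_m$. So the equalities in (A.5) allow us to replace $Y_m$ by $s_md_m$ in the first sum. By (A.6) with $v=v_m/d_m$, and by (A.4), that sum is at most
$$
\textstyle\rho\sum_-\{a_m^{*2}s_md_m+(1-2a_m^*)v_m\}\le\rho\sum_-\{a_m^{*2}Y_m+(1-2a_m^*)v_m\}.
$$
The last inequality follows from (A.5) by summation by parts, because $a_m^{*2}$ is non-decreasing. Its right side equals
$$
\textstyle\rho\sum_-\{a_m^{*2}b_m+(1-a_m^*)^2v_m\}+\rho\sum_-a_m^{*2}(f_m+2x_m).
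$$

By (A.7) and $\sum a_m^{*2}b_m\le R$, every error term other than $X=|\sum_-a_mx_m|$ is at most $C\Lambda$. For $X$, use $b_m\le Y_m-2x_m$ to get
$$
\textstyle\sum_-a_mb_m\le\sum_-a_ms_md_m+2X\le AD_{\hat m}+2X .
$$
Then (A.7) gives $X\le\delta AD_{\hat m}+X/2+2\Lambda$, so $X\le C\Lambda$. Therefore
$$
L_-\le\rho\textstyle\sum_-\{a_m^{*2}b_m+(1-a_m^*)^2v_m\}+C\Lambda .
$$

*Step 3: the groups $m>\hat m$.* Here $a_m=1$, so their contribution is $\sum_+b_m$. The sequence $t_m=(1-\rho a_m^{*2})_+$ is non-increasing. By (A.6) at $s=\tau$ and (A.4),
$$
t_m(\tau d_m-v_m)\le\rho(1-a_m^*)^2v_m .
$$
In particular, $\sum t_md_m\le\rho R/(\tau-\kappa)$. Also (A.5) gives $\sum_+t_mY_m\le\tau\sum_+t_md_m$. Using (A.7),
$$
\textstyle\sum_+t_mb_m=\sum_+t_m(Y_m-v_m-f_m-2x_m)\le\rho\sum_+(1-a_m^*)^2v_m+C\Lambda .
$$
Since $1\le\rho a_m^{*2}+t_m$, we conclude that
$$\textstyle\sum_+b_m\le\rho\sum_+\{a_m^{*2}b_m+(1-a_m^*)^2v_m\}+C\Lambda.$$

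Add the bounds of Steps 2 and 3 and take expectations. As $\rho\ge1$, the risk is at most $\rho R+C(\delta R+1/\delta)$. Since $R\ge v_1\ge1$, we may take $\delta=\delta_0R^{-1/2}$. ∎

### A.3 Proof of Theorem 1

Up to a term free of $w$, the Mallows criterion is $\sum(a_m^2Y_m-2\lambda a_md_m)$. By (A.5), this is at least $\sum d_m(a_m^2s_m-2\lambda a_m)$, with equality when $a_m$ is a function of $s_m$.

The criterion is therefore minimized by $a_m=\psi(s_m)$, where $\psi(s)$ is the grid point nearest to $\min(1,\lambda/s)$. We break ties upwards. For $N=\infty$, $\psi(s)=\min(1,\lambda/s)$. In all cases $\psi=1$ on $[0,\tau]$, $s\psi(s)\le2\lambda$, and random rounding changes nothing. It remains to verify (A.6).

Let $N<\infty$, $s\ge\tau$ and $a=\psi(s)$. The left side of (A.6), divided by $s\,\omega^{\rm MA}(v/s)$, is $F(v/s)$, where
$$
F(u)=\frac{a^2}u+\frac{(1-a)^2}{1-u}=1+\frac{(a-u)^2}{u(1-u)} .
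$$
Put $u_0=\lambda/s\le1-h/2$. Either $u_0\ge h/2$ and $|a-u_0|\le h/2$, or $u_0<h/2$ and $a=0$. In both cases $F(u_0)\le(1-h/2)^{-1}=\tau/\lambda$. Hence
$$
F(v/s)\le\max\Big\{\frac\lambda v,\frac{s-\lambda}{s-v}\Big\}F(u_0)\le\frac\tau\lambda\max\Big\{\lambda,\frac{\tau-\lambda}{\tau-\kappa}\Big\},
$$
as one sees by treating $v\le\lambda$ and $v>\lambda$ separately. This proves case 1.

Let $N=\infty$, so that $s\ge\lambda>v$. The left side of (A.6) equals
$$
v+\frac{\lambda(\lambda-2v)}s=\frac\lambda v\cdot\frac{v(s-v)}s-(\lambda-v)\Big(1-\frac\lambda s\Big)=s-v-\frac{(s-\lambda)(s+\lambda-2v)}s .
$$
The second expression proves case 2. The first is at most $\max(v,\lambda-v)\le\max(1,\lambda-1)v$, and the third is at most $s-v$. This proves case 3. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Take $\sigma=1$, and put $D=\nu_M$ and $g=1-1/\kappa$. Write $y=\mu+\xi+z$, with independent $\xi\sim N\{0,(\kappa-1)P_M\}$ and $z\sim N(0,I)$. Given $\xi$, this is a white noise model with mean $\mu+\xi$. Let $R(\xi)$ be its MA oracle risk.

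Put weight $1-g$ on the best model for $\mu$ and weight $g$ on model $M$. This gives
$$
ER(\xi)\le\{(1-g)^2(\kappa-1)+g^2\}D+o(D)=gD+o(D).
$$
On the other hand, with $l=\lfloor M/2\rfloor$, (A.3) gives
$$4R(\xi)\ge\min\{\nu_l,\ \|(P_M-P_l)(\mu+\xi)\|^2\},$$
which tends to infinity in probability. So there are $t_n\to\infty$ such that the event $G=\{R(\xi)\ge t_n,\ \|\xi\|^2\le\kappa D\}$ has probability tending to one.

Any choice of a point of $G$ for each $n$ yields a white noise scenario. Choosing nearly worst points, we see that uniformly on $G$,
$$
E(\|\hat\mu-\mu-\xi\|^2\mid\xi)\le\{\mathcal E+o(1)\}R(\xi).
$$
Let $T$ be the projection of $\hat\mu-\mu$ onto the centered ball of radius $\sqrt{\kappa D}$. On $G$, projecting does not increase the distance to $\xi$. The complement of $G$ contributes $o(D)$ to $E\|T-\xi\|^2$, by the Cauchy–Schwarz inequality. Hence
$$E\|T-\xi\|^2\le\mathcal EgD+o(D).$$

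The conditional mean $\tilde\xi=E(\xi\mid y)=gP_M(y-\mu)$ satisfies $E\|\tilde\xi-\xi\|^2=gD$ and $E\|\tilde\xi\|^2=g(\kappa-1)D$. Therefore
$$
0\le E\|T-\tilde\xi\|^2=E\|T-\xi\|^2-gD\le(\mathcal E-1)gD+o(D).
$$
Taking $\mu=0$ shows that $\mathcal E\ge1$. Minkowski's inequality and $\|\hat\mu-\mu\|\ge\|T\|$ now give Theorem 2.

For the corollary, take $b_m=d_m$ for $m\le\sqrt M$ and $b_m=0$ otherwise. Both oracle risks then have order $\sqrt M$. By Theorem 2, $\rho^{\rm MA}(\hat\mu;1,\kappa)=\infty$ for every $\kappa>\mathcal E$, so $\mathcal T\le\mathcal E$.

For $\hat\mu_{N,\lambda}$, Theorem 1 gives $\mathcal T\ge\tau$. Applied with $c_1=c_2=1\le\lambda$, it also gives $\mathcal E\le\tau$. ∎

### A.5 Proof of Theorem 3, the Lower Bounds in Theorem 4, and Proposition 1

*Construction.* Fix $s>\kappa$, $\alpha>1/2$, and an integer $k\ge\max\{2,\kappa/(s-\kappa)\}$. Take integers $J=J_n\to\infty$ with $J<M$, and put $J_0=\lfloor J/k\rfloor$. Let $e_1,\dots,e_D$ be an orthonormal basis of the range of $P_J-P_{J_0}$, listed group by group. Note that $D\ge J/2$.

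Choose $\mu^0$ in the span of the predictors with
$$
\|\Pi_m\mu^0\|^2=\begin{cases}s\,d_m(J_0/m)^{2\alpha},&m\le J_0,\\0,&J_0<m\le J,\\k^{-1}d_m(J/m)^{2\alpha},&m>J.\end{cases}
$$
Let $\eta_1,\dots,\eta_D$ be independent and identically distributed, with mean $\bar\eta=\sqrt{s-\kappa}$ and variance $\kappa-1$. They may be taken either Gaussian or supported on $\pm\sqrt{s-1}$. With an independent $z\sim N(0,I)$, set
$$
y=\mu^0+\sum_j\eta_je_j+z .
$$
These data have two readings.

- Conditionally on $\eta$, the mean is $\mu_1=\mu^0+\sum_j\eta_je_j$ and the covariance is $I$.
- Unconditionally, the mean is $\mu_\kappa=\mu^0+\bar\eta\sum_je_j$ and the covariance is $I+(\kappa-1)(P_J-P_{J_0})$.

Both satisfy C1 and C2. In both, the first $J_0$ groups force $R^{\rm MA}\ge J_0/2$. Thus the second reading is a scenario, and so is the first for every sequence of values of $\eta$.

Place weights on models $J_0$ and $J$ only. By (A.1), (A.4) and C3, the expected oracle risk in reading $v\in\{1,\kappa\}$ is at most $D\{s\,\omega^o(v/s)+C/k\}$, with $C$ free of $k$. As in A.4, a worst-case ratio bounds the first reading uniformly in $\eta$. So any estimator with worst-case ratio $\rho<\infty$ satisfies
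$$
\limsup_n D^{-1}E\|\hat\mu-\mu_v\|^2\le\rho\{s\,\omega^o(v/s)+C/k\},\qquad v\in\{1,\kappa\}. \tag{A.8}
$$

*Proof of Theorem 3.* We have $E\|\mu_1-\mu_\kappa\|^2=(\kappa-1)D$. Apply Minkowski's inequality and (A.8), and let $k\to\infty$:
$$
\sqrt{\kappa-1}\le\sqrt{\rho s\,\omega^o(1/s)}+\sqrt{\rho s\,\omega^o(\kappa/s)} .
$$
Letting $s\downarrow\kappa$ gives $\rho\ge(\kappa-1)/\{\kappa\,\omega^o(1/\kappa)\}$. This is $\kappa$ for MA and $\max(1,\kappa-1)$ for MS. Cases 2 and 3 of Theorem 1 give the matching upper bounds.

*Lower bounds in Theorem 4.* An estimator with weights in $\mathcal W_n(N)$ multiplies $\tilde y_j=e_j^\top y$ by a factor $g_j$. These factors are non-increasing in $j$ and lie on the grid, so $g_j^2\ge hg_j$.

For $\zeta_j=e_j^\top\mu_v$ we have $E\tilde y_j^2=s$ and $E\tilde y_j\zeta_j=E\zeta_j^2=s-v$. Apply summation by parts and Doob's inequality to the independent centered variables $\tilde y_j^2-s$, and likewise to $\tilde y_j\zeta_j-(s-v)$. This gives
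$$
\begin{aligned}
E\|\hat\mu-\mu_v\|^2&\ge E\sum_j(g_j\tilde y_j-\zeta_j)^2=E\sum_j\{g_j^2s+(1-2g_j)(s-v)\}+O(\sqrt D)\\
&\ge D\{s-v-\bar g(Ss-2v)\}+O(\sqrt D),
\end{aligned}
$$
where $\bar g=D^{-1}\sum_jEg_j$ is the same for both readings.

Suppose that $2<Ss<2\kappa$. Multiply the inequality for $v=1$ by $2\kappa-Ss$, multiply that for $v=\kappa$ by $Ss-2$, and add. The terms in $\bar g$ cancel. By (A.8), after letting $k\to\infty$,
$$
h(\kappa-1)\le\rho\,\{(2\kappa-Ss)\,\omega^o(1/s)+(Ss-2)\,\omega^o(\kappa/s)\}. \tag{A.9}
$$

For MA, the braces equal $(\kappa-1)\{S-S(1+\kappa)/s+2\kappa/s^2\}$. If $S(1+\kappa)<4$, then $s=4\kappa/\{S(1+\kappa)\}$ satisfies $s>\kappa$ and $2<Ss<2\kappa$. With $\chi=(1+\kappa)^2/\kappa$, it gives
$$
\rho\ge\frac{8h}{S(8-S\chi)}=\frac{\kappa}{1-\frac N8\{4-S(1+\kappa)\}^2}. \tag{A.10}
$$

For MS, the braces are at most $Ss+4\kappa/s-S\kappa-S-2$. If $S<\kappa<4/S$, then $s=2\sqrt{\kappa/S}$ satisfies the same constraints, and
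$$
\rho\ge\frac{h(\kappa-1)}{4\sqrt{S\kappa}-S\kappa-S-2}=\frac{\kappa-1}{1-N(2-\sqrt{S\kappa})^2}. \tag{A.11}
$$
In all other cases the claimed lower bound is that of Theorem 3.

*Proof of Proposition 1.* Restricting the scenarios preserves upper bounds. Gaussian $\eta_j$ give part 1.

For part 2, use the two-point law and $J=\lfloor n^{1/(2\alpha)}\rfloor$. On the three ranges of $m$, the quantity $n\theta_{n,m}$ equals, respectively,
$$
s(J_0/m)^{2\alpha},\qquad (s-v)/v,\qquad k^{-1}(J/m)^{2\alpha}.
$$
It is non-increasing, and $\theta_{n,m}\asymp m^{-2\alpha}$ uniformly for fixed $s$ and $k$. In particular $\|\mu\|^2=O(n)$. Together with C1 and C3, this gives Assumptions 1–5 of Xu and Zhang. It also gives their slow decay Condition A1, for indices up to $q_n$, on choosing the dilation factor there large enough.

If $s\notin\{2,2\kappa\}$, then $n\theta_{n,m}-1$ never vanishes and changes sign once, at or before $J+1$. This gives their Assumption 6 and Condition M2. The two excluded values of $s$ are recovered in (A.9) by continuity. ∎

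### A.6 Proof of the Upper Bounds in Theorem 4

Let $\rho$ be the claimed value, and for MS assume first that $\kappa>S$. Then $\rho\ge\kappa$ for MA and $\rho\ge\kappa-1$ for MS. Moreover $\rho>1$. In the case (A.11), this holds because the numerator of the first fraction exceeds its positive denominator by $2(\sqrt\kappa-\sqrt S)^2$.

We claim that there is a continuous function $u_-$ on $[0,1]$, with $u_-(0)=0$ and $0<u_-(1)\le1/\kappa$, such that
$$
Q(a)+(1-2a)u\le\rho\,\omega^o(u)\qquad\text{whenever }u_-(a)\le u\le\kappa u_-(a). \tag{A.12}
$$

Given the claim, put
$$\psi(s)=\max\{a\in[0,1]:s\,u_-(a)\le1\},\qquad \tau=1/u_-(1)\ge\kappa.$$
Then $\psi$ is non-increasing and equals one on $[0,\tau]$. For $s\ge\tau$, continuity gives $u_-\{\psi(s)\}=1/s$, so (A.12) yields (A.6). Since $Q(a)\ge ha$, (A.6) with $v=1$ also shows that $s\psi(s)$ is bounded.

Now construct this rule for some $\kappa'>\kappa$, with $\kappa'>S$ in the case of MS. It satisfies every hypothesis of Lemma A.2 for $\kappa$. The claimed values are right-continuous, including at $S$ for MS. Letting $\kappa'$ decrease therefore proves the theorem, also when $\kappa\le S$. It remains to prove the claim.

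*The MA oracle.* The inequality in (A.12) reads $\rho u^2-(\rho-1+2a)u+Q(a)\le0$. The roots are real and satisfy $u_+\ge\kappa u_-$ provided that
$$
(\rho-1+2a)^2\ge\chi\rho\,Q(a). \tag{A.13}
$$
The smaller root is then continuous, with $u_-(0)=0$ and $u_-(1)=1/\rho$.

Suppose that $S(1+\kappa)\le4$. The formula in (A.10) and $\chi\ge4$ give
$$\rho-1\ge h/S,\qquad \chi\rho=8\rho/S-8h/S^2.$$
Let $p\in[h,S]$ be the sum of the endpoints of a grid cell containing $a$. Then $Q(a)=pa-(p^2-h^2)/4$. By the inequality of arithmetic and geometric means,
$$
(\rho-1+2a)^2=\Big\{\rho-1+\frac{p^2-h^2}{2p}+\frac{2Q(a)}p\Big\}^2\ge Q(a)\Gamma(p),
$$
where $\Gamma(p)=8(\rho-1)/p+4-4h^2/p^2$. Direct calculation gives $\Gamma(S)=\chi\rho$. Since $4h^2(1/p+1/S)\le8h/S$,
$$
\Gamma(p)-\Gamma(S)=\Big(\frac1p-\frac1S\Big)\Big\{8(\rho-1)-4h^2\Big(\frac1p+\frac1S\Big)\Big\}\ge0 .
$$
This proves (A.13).

If $S(1+\kappa)>4$, then $\rho=\kappa$ and (A.13) reads $\sqrt{Q(a)}\le1-2(1-a)/(1+\kappa)$. The right side is non-decreasing in $\kappa$, so this follows from the case $\kappa=4/S-1$ just proved.

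*The MS oracle.* Put $t=\rho-1+2a\in(0,2\rho)$. The inequality in (A.12) holds between
$$
u_-=\frac{Q(a)}t\qquad\text{and}\qquad u_+=\frac{\rho-Q(a)}{2\rho-t}.
$$
Here $u_-(0)=0$ and $u_-(1)=1/(\rho+1)$. The condition $u_+\ge\kappa u_-$ is equivalent to
$$
Q(a)\le H,\qquad\text{where } H=\frac{\rho t}{t+\kappa(2\rho-t)} .
$$
Put $g=1-a$. Since $\kappa\le\rho+1$ and $\rho\ge1$,
$$
H\ge\frac{\rho+1-2g}{\rho+1+2g}\ge\frac{1-g}{1+g}=a^2+g^2\,\frac{1-g}{1+g}. \tag{A.14}
$$

Suppose that $g$ lies in a grid cell $[g_0,g_1]$ with $g_0\ge h$, so that $g_0\ge g_1/2$. With $p=g/g_1\in[g,1]$,
$$
Q(a)-a^2=(g-g_0)(g_1-g)\le g^2\frac{(p-1/2)(1-p)}{p^2}\le g^2\frac{1-p}{1+p}\le g^2\frac{1-g}{1+g}.
$$
By (A.14), $Q(a)\le H$.

Finally let $g\le h$, where $Q(a)=1-Sg$. If $S\kappa\ge4$, then $\rho+1=\kappa$, and (A.14) gives $H\ge1-4g/\kappa\ge Q(a)$. If $S\kappa<4$, let $p>0$ be the denominator of $H$. Substituting the value of $\rho$ from (A.11) gives
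$$
(\kappa-1)\{H-Q(a)\}=\frac{2\kappa\rho^2}p+\frac{Sp}2-2\rho\sqrt{S\kappa}\ \ge0,
$$
again by the inequality of means. ∎

### A.7 Proof of the Results in Example 5.1

Put $c=\sigma^2(1+\phi)/(1-\phi)$. The eigenvalues of $\Omega$ lie in $[\sigma^4/c,\,c]$. With $\lambda=\sigma^2$, the inequality $c<\tau$ is equivalent to $\phi<1/(4N-1)$. In that case Theorem 1 gives the first assertion.

For the second assertion, note that
$$
\sigma^2(1-\phi^2)\Omega^{-1}=(1-\phi)^2I+\phi\Delta+\phi(1-\phi)\operatorname{diag}(1,0,\dots,0,1),
$$
where $\Delta$ is the Laplacian of the path on $n$ vertices. The normalized $j$th predictor $e_j$ is an eigenvector of $\Delta$ with eigenvalue $4\sin^2\{\pi(j-1)/(2n)\}$, and its squared entries are at most $2/n$. Hence, uniformly in $j\le M$,
$$c\ge e_j^\top\Omega e_j\ge(e_j^\top\Omega^{-1}e_j)^{-1}\to c.$$
Thus $E\|P_M\varepsilon\|^2=\{c+o(1)\}M$.

Suppose that $c>\tau$. Take $g=1/N$, or a sufficiently small $g>0$ if $N=\infty$, so that $(2-g)c>2\lambda$. Compare the minimized criterion with its value at weight $1-g$ on the best model and weight $g$ on model $M$. Since $R^{\rm MS}=o(M)$,
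$$
E\|P_M(y-\hat\mu)\|^2\le\{(1-g)^2c+2\lambda g+o(1)\}M=\big[c-g\{(2-g)c-2\lambda\}+o(1)\big]M .
$$
Finally, $P_M(\hat\mu-\mu)=P_M\varepsilon-P_M(y-\hat\mu)$. Minkowski's inequality gives $\liminf_n E\|\hat\mu-\mu\|^2/M>0$. ∎
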